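# Trained Weights Determine the Training History of Deep Networks at the Sharp Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed law of data reconstruction states that a network reveals its $n$ training samples in dimension $d$ once it has about $nd$ parameters. Existing guarantees rely on fixed features, very large width, a single gradient, or optimality conditions. In this paper, we prove the information-theoretic form of this law, with the exact constant, for tanh networks of any depth in which all layers are trained for any finite number of minibatch steps. More precisely, suppose that every hidden width exceeds $\min\{n,d\}$ and that the network has $p>n(d+1)$ parameters. For all but countably many learning rates and almost every initialization and dataset, the initial and final weights determine every labeled sample, up to an unavoidable sign. They also determine the number of steps and the minibatch used at each step. If $p<n(d+1)$, a continuum of datasets gives the same weights. The proof combines the Ax–Schanuel theorem with the symmetries of the network to show that two runs with the same endpoints must share their preactivations.

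## 1 Introduction

How much a trained network reveals about its data is a basic question for privacy and for the auditing of training. Training images can be recovered from weights in practice (Haim et al., 2022), and recovery improves with model size. Counting equations suggests a threshold: $n$ labeled samples contain $n(d+1)$ real numbers, and the network stores $p$. Iurada et al. (2025) proposed that the whole training set becomes recoverable when $p$ exceeds the order of $nd$. They proved a version of this law for random features and supported it for deep networks by experiments.

Networks that learn their features present a further difficulty. With fixed features, or after one gradient step, the weight displacement is a sum of $n$ terms of a known form, one per sample. After many steps, each term depends on earlier samples through iterates that are not observed. A different dataset could follow a different path, with other batches and another number of steps, and still reach the same weights. A Jacobian computation excludes only nearby alternatives. Treating the hidden iterates as additional unknowns makes the count grow with the training time.

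We show that the threshold does not depend on the training time. Our main contributions are the following:

- We prove that $p>n(d+1)$ parameters generically determine the entire training set of a tanh network trained end to end (Theorem 1). No small learning rate, lazy scaling or convergence is required. With one hidden layer, the condition is simply width at least $n+1$.
- Under the same condition, we prove that the weights determine the number of steps and the sequence of minibatches, and hence every intermediate iterate.
- We show that uniqueness fails for $p<n(d+1)$ (Proposition 1). We also show that a first-layer width condition and knowledge of the initialization are necessary (Proposition 2).
- We derive local stability under weight errors (Corollary 1) and the impossibility of exactly forging a training run with at most $n$ samples (Section 6.2).

## 2 Related Work

**Reconstruction from Weights.** Haim et al. (2022) reconstruct samples from max-margin optimality conditions and give the counting heuristic above. Loo et al. (2024) prove recovery at infinite width. The closest result on the threshold is that of Iurada et al. (2025). For random features with $n=O(d)$ and $p=\omega(nd\log^2d)$, they show that any $n$ inputs whose features span the training features lie near training inputs, and they exclude repetitions when $n=2$. Tansley et al. (2026) give finite-width recovery guarantees. For feature learning, a recent preprint (arXiv:2612.09583) proves identifiability for two-layer networks under anchored weight decay. To our knowledge, no published result reaches the parameter count after arbitrarily many steps of end-to-end training, or identifies the batch sequence.

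**Gradient Inversion and Forging.** Z. Wang et al. (2023) and Dimitrov et al. (2024) recover a batch from one gradient. Thudi et al. (2022) show that different batches can give nearly equal updates, which undermines proofs of learning (Jia et al., 2021) and of unlearning. Baluta et al. (2023), Suliman et al. (2024) and Dixit et al. (2025) study obstacles to matching an update. We require only the endpoints of two runs to agree.

**Analytic and Transcendence Methods.** Y. Wang (2026) uses analyticity to show that the gradient descent map is generically nondegenerate for all but finitely many learning rates. We use this argument in Proposition 2. Comparing the poles of tanh to identify a network goes back to Fefferman (1994). Our main tool is the theorem of Ax (1971). We apply it through the predimension method, which is due to Hrushovski (1993) and was developed for exponential fields by Zilber (2005) and Kirby (2010).

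## 3 Preliminary

We write $[n]=\{1,\dots,n\}$, and use $\odot$ for the entrywise product. The function $\tanh$ and squares of vectors act entrywise. We write $\operatorname{td}_{\Bbbk}F$ for the transcendence degree of a field $F$ over a subfield $\Bbbk$. Fields of functions are subfields of the fraction field of complex-valued real-analytic functions on a connected open set. A nonzero analytic function on such a set vanishes only on a null set (Mityagin, 2015).

### 3.1 Functional Transcendence

The Ax–Schanuel theorem (Ax, 1971, Theorem 3) states the following. If analytic functions $f_1,\dots,f_k$ of $\xi\in\mathbb R^M$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{td}_{\mathbb C}\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ge k+\operatorname{rank}(\partial f/\partial\xi).$$
We use it in the form below, which is derived in Appendix A.

**Lemma 1.** For such functions, $\operatorname{td}_{\mathbb C}\mathbb C(\xi,f,e^f)\ge M+k$.

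### 3.2 Definable Sets

A set is *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. We use three standard consequences of o-minimality, definable choice and analytic cell decomposition (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998).

- **(D1)** A definable set is either null or contains an open ball.
- **(D2)** If $A$ is definable and $\{\xi:\exists w,\ (\xi,w)\in A\}$ contains a ball, then on some smaller ball there is an analytic map $w(\xi)$ with $(\xi,w(\xi))\in A$.
- **(D3)** If $A\subset\mathbb R\times\mathbb R^M$ is definable and null, then its slice at $\eta\in\mathbb R$ is null for all but finitely many $\eta$.

## 4 Reconstruction Theory

We describe the training procedure in Section 4.1, give the assumptions and examples in Section 4.2, and state the main theorem in Section 4.3.

### 4.1 Training Setup

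Consider a network with $L\ge1$ hidden layers:
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\tanh z_\ell\quad(1\le\ell\le L),\qquad f(\theta;x)=W_{L+1}h_L .$$
Here $W_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$, $m_0=d$, $m_{L+1}=1$, and $\theta=(W_1,\dots,W_{L+1})\in\mathbb R^p$. A dataset is $D=(X,Y)$ with $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$. It has $N=n(d+1)$ entries.

A *schedule* is a finite sequence $\mathcal I=(I_0,\dots,I_{T-1})$ of nonempty batches whose union is $[n]$. Fix positive numbers $\gamma_0,\gamma_1,\dots$, which describe warm-up or decay. Training with learning rate $\eta$ is
$$\theta^{t+1}=\theta^t-\eta\,\alpha_t\sum_{i\in I_t}\nabla_\theta\tfrac12\big(f(\theta^t;x_i)-y_i\big)^2,\qquad \alpha_t=\gamma_t/|I_t|. \tag{1}$$
We call $(D,\mathcal I)$ a *history* and write $\Phi(\eta,\theta^0;D,\mathcal I)=\theta^T$.

Since $f$ is odd in $x$, replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ changes no iterate. Two histories are *equivalent* if they differ by such sign changes and by a renumbering of the samples, applied to both data and batches.

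### 4.2 Model Assumptions and Examples

**Assumption 1 (Parameter Count).** $p>n(d+1)$.

**Assumption 2 (Width).** $m_\ell>\min\{n,d\}$ for $\ell=1,\dots,L$.

**Example 1.** With one hidden layer of width $m$, we have $p=m(d+1)$, so both assumptions hold exactly when $m\ge n+1$. With $L\ge2$ hidden layers of width $m$, they hold when
$$m\ge\max\Big\{d+1,\sqrt{n(d+1)/(L-1)}\Big\}.$$
The width can therefore be much smaller than the number of samples.

### 4.3 Main Reconstruction Theorem

**Theorem 1.** Fix $n$, the sequence $(\gamma_t)$, and an architecture satisfying Assumptions 1 and 2. For every $\eta>0$ outside a countable set and almost every $(\theta^0,D)$, the following hold simultaneously for all schedules $\mathcal I$.

1. **Global Uniqueness.** Every history $(D',\mathcal I')$ with at most $n$ samples and any number of steps that satisfies
$$\Phi(\eta,\theta^0;D',\mathcal I')=\Phi(\eta,\theta^0;D,\mathcal I)$$
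is equivalent to $(D,\mathcal I)$.
2. **Nondegeneracy.** The Jacobian $\partial_D\Phi(\eta,\theta^0;D,\mathcal I)$ has rank $N$.

If both schedules are restricted to a fixed maximal length, only finitely many learning rates are excluded.

Only the true dataset is required to be generic. The competing dataset is arbitrary and may depend on all the weights. Since the conclusion is simultaneous in $\mathcal I$, the batches may be chosen at random or adaptively.

The proof is in Appendix B. It has three parts.

1. Regard all preactivations of the run as functions of $(\eta,\theta^0,D)$, and let $V$ be their rational span. If uniqueness fails on a set of positive measure, a competing run can be chosen analytically. Let $V'$ be its span.
2. We assign an integer $\delta(S)$ to each subspace $S\subset V$. Lemma 1 gives $\delta(V\cap V')\le N$, and the training time cancels in this estimate. Symmetry and a rank computation show that every proper subspace has $\delta(S)>N$. This leads to $V=V'$.
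3. Comparing coefficients and poles then identifies the inputs, the batches and the labels.

## 5 Interpretation of the Reconstruction Results

We now examine the hypotheses of Theorem 1. The proofs for this section and the next are in Appendix C.

### 5.1 Sharpness of the Parameter Count

**Proposition 1.** Suppose $p<N$. For every $\eta$, $\theta^0$ and $\mathcal I$, almost every dataset lies on a manifold of dimension at least $N-p$ on which $\Phi$ is constant.

Under Assumption 2, only the single value $p=N$ is left undecided.

### 5.2 Width and Initialization

**Proposition 2.** Fix a schedule and any architecture.

1. If $2m_1<\min\{n,d\}$, then for every $\eta,\theta^0$ and almost every $D$, an inequivalent history gives the same final weights.
2. For all but finitely many $\eta$ and almost every $(\theta^0,D)$, every dataset near $D$ gives the same final weights from some initialization.

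Thus Assumption 2 is necessary for the first layer up to a factor of two, however large $p$ is. The final weights alone cannot determine the data if the initialization is unrestricted.

## 6 Implications of the Reconstruction Theory

### 6.1 Finite Precision

**Corollary 1.** Let $(\eta,\theta^0,D,\mathcal I)$ satisfy the conclusions of Theorem 1, and fix $R$ and $T_{\max}$. There are $C,\varepsilon_0>0$ with the following property. Suppose a history with at most $n$ samples, at most $T_{\max}$ steps and data of norm at most $R$ ends within distance $\varepsilon\le\varepsilon_0$ of $\theta^T$. Then it is equivalent to a history $(D',\mathcal I)$ with $\|D'-D\|\le C\varepsilon$.

Sufficiently accurate weights therefore determine the batches exactly and the data with proportional error. The constants depend on the run.

### 6.2 Forging and Unlearning

Suppose a trainer publishes $\eta$, $\theta^0$ and $\theta^T$, and later submits a training log with at most $n$ samples. In the setting of Theorem 1, any log that replays exactly to $\theta^T$ is equivalent to the true one. The trainer cannot omit a sample, substitute another, or conceal the batch order. This remains true even if all other samples and all intermediate checkpoints may be changed to compensate.

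## 7 Discussions

We have shown that counting parameters gives the correct threshold for identifying the training history of a tanh network, independently of the training time. The theorem establishes uniqueness. It does not provide an efficient algorithm or an explicit bound on the precision required. It also uses scalar outputs, the square loss and the sign symmetries of tanh networks without biases. Other architectures, adaptive optimizers, the limit $T\to\infty$ and the case $p=N$ are not covered.

# Appendix

## A Preliminary Properties

### A.1 Proof of Lemma 1

Let $\rho=\operatorname{rank}(\partial f/\partial\xi)$. Choose $M-\rho$ coordinates $\tilde\xi$ such that $(f,\tilde\xi)$ has Jacobian rank $M$. Taking differentials shows that a linear relation modulo constants cannot involve $\tilde\xi$, so the enlarged family is still independent. Ax's theorem gives
$$\operatorname{td}_{\mathbb C}\mathbb C(f,\tilde\xi,e^f,e^{\tilde\xi})\ge k+(M-\rho)+M.$$
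Removing the $M-\rho$ generators $e^{\tilde\xi}$ proves the lemma. ∎

### A.2 Polynomial Form of Training

Let $\xi=(\eta,\theta^0,D)$, and let $\mathcal T_i=\{t:i\in I_t\}$ be the times at which sample $i$ is used. For $h=(h_1,\dots,h_L)$ and $h_0=x$, define
$$r=W_{L+1}h_L-y,\qquad \beta_{L+1}=1,\qquad \beta_\ell=(1-h_\ell^2)\odot W_{\ell+1}^\top\beta_{\ell+1},\qquad \phi=(\beta_\ell h_{\ell-1}^\top)_{\ell=1}^{L+1}.$$
The gradient for one sample is $r\phi$. A superscript $t$ and subscript $i$ refer to sample $i$ at time $t\in\mathcal T_i$, and a final subscript $j$ denotes a coordinate. In expressions such as $\beta_\ell(h)$ and $\phi(x,h)$, the weights are $\theta^0$.

Treat the activations $h^t_{\ell,i,j}$, $\ell\ge1$, as indeterminates. Then (1) makes $\theta^t$ and $z^t_{\ell,i}=W_\ell^th^t_{\ell-1,i}$ polynomials in $(\xi,h)$. Induction on $t$ gives the following facts.

- The iterate $\theta^t$ involves only activations of times before $t$, and equals $\theta^0$ at $\eta=0$.
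- The upper weights $W^t_{\ge2}$, all $r$ and $\beta$, and all $z_\ell$ with $\ell\ge2$ involve neither $X$ nor $W_1^0$.
- With $b_i^t=r_i^t\beta^t_{1,i}$, we have
$$W_1^t=W_1^0+C^tX^\top,\qquad\text{where column $i$ of $C^t$ is }-\eta\sum_{s\in\mathcal T_i,\,s<t}\alpha_sb_i^s. \tag{2}$$

**Lemma 2.** The following hold, with linear independence taken over $\mathbb C(\theta^0)$.

(a) For $\ell\le L$, the coordinates of $\beta_\ell$ at any number of separate copies of $h$ are linearly independent. The $p$ coordinates of $\phi(x,h)$ are linearly independent.

(b) Among the $b^s_{a,j'}$ with $s\le t$, the operator $\partial^2/\partial(h^t_{1,i,j})^2$ annihilates all except $b^t_{i,j}$, whose image is nonzero. Hence all $b^t_{i,j}$ are linearly independent. Both claims remain true at $\eta=0$.

(c) A polynomial vector with linearly independent coordinates lies in no proper subspace spanned by vectors that share no variable with it other than $\theta^0$. In particular, $k$ such vectors of length $m$, in disjoint variables apart from $\theta^0$, have rank $\min\{k,m\}$.

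*Proof.* (a) The $j$th coordinate of $\beta_\ell$ is $1-h_{\ell,j}^2$ times a nonzero polynomial free of $h_\ell$. Differentiation in $h_{\ell,j}$ isolates it. Next suppose $\sum_\ell\beta_\ell^\top A_\ell h_{\ell-1}=0$, and take the least $\ell$ with $A_\ell\ne0$. Only this term involves $h_{\ell-1}$, so $\beta_\ell^\top A_\ell=0$, a contradiction.

(b) The residual $r_i^t$ has degree at most one in the activations of time $t$. Thus $b^t_{i,j}$ has degree at least two in $h^t_{1,i,j}$, and the other listed polynomials have degree at most one. For independence, apply the operator to a term of latest time in a relation.

(c) Linear independence persists when new indeterminates are adjoined to the scalars. ∎

**Lemma 3.** As analytic functions of $\xi$, the preactivations $z^t_{\ell,i,j}$ are $\mathbb Q$-linearly independent modulo constants. The entries of $\xi$ and the activations are algebraically independent over $\mathbb C$.

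*Proof.* We first prove linear independence for the polynomials $z$. Those of layer 1 vanish at $X=0$, and the others are free of $X$. The two groups can therefore be treated separately.

In a relation among the upper layers and constants, take the lexicographically last pair $(t,\ell)$ that occurs. Differentiating in $h^t_{\ell-1,i}$ and setting $\eta=0$ gives a relation with constant coefficients among the rows of $W_\ell^0$. These coefficients must vanish, a contradiction.

In a relation $\sum q^t_{i,j}z^t_{1,i,j}=0$, take the last time $t$ that occurs. The entries of $W_1^0X$ are linearly independent, so $t\ge1$. Choose $a\in I_{t-1}$ and differentiate twice in $h^{t-1}_{1,a,j}$. By (2) and Lemma 2(b), $x_a^\top\sum_iq^t_{i,j}x_i=0$. Hence all $q^t_{i,j}$ vanish, again a contradiction.

Now pass to the functions, by induction on $(t,\ell)$. Suppose $\xi$ and all earlier activations are algebraically independent. The preactivations up to $(t,\ell)$ are polynomials in them, so they are linearly independent modulo constants as functions. Lemma 1 and the identity $e^{2z}=(1+h)/(1-h)$ show that $\xi$ and the activations up to $(t,\ell)$ are algebraically independent. ∎

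From now on we identify the polynomials with the functions. A partial derivative in one of the variables $(\xi,h)$ holds all the others fixed. The notation $\partial_D\Phi$ still denotes the ordinary Jacobian of the training map.

## B Uniqueness: Proof of Theorem 1

Fix $\mathcal I$. An *analytic competitor* consists of a schedule $\mathcal I'$ on $n'\le n$ samples and an analytic map $D'(\xi)$ on a connected open set, such that
$$\Phi(\eta,\theta^0;D'(\xi),\mathcal I')=\Phi(\eta,\theta^0;D,\mathcal I).$$
Primes denote quantities of the competing run. We derive the theorem from the next statement, which is proved in Appendices B.1–B.3.

**Proposition 3.** Suppose $p>N$ and all hidden widths exceed $d$. Then $\partial_D\Phi$ has rank $N$ almost everywhere. Every analytic competitor is equivalent to $(D,\mathcal I)$ on a nonempty open subset of its domain.

*Proof of Theorem 1.* Fix two schedules $\mathcal I,\mathcal I'$. The set of $\xi$ at which either conclusion fails for this pair is definable. We show that it is null.

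Suppose $d\le n$, so that Proposition 3 applies. If uniqueness failed on a set of positive measure, (D1) and (D2) would give an analytic competitor that is nowhere equivalent to $(D,\mathcal I)$. This contradicts Proposition 3, which also gives the rank condition.

Suppose $d>n$. The columns of $C^T/\eta$ at $\eta=0$ are independent by Lemma 2(b,c), since $m_1>n$. By Lemma 3, $C^T$ has rank $n$ almost everywhere. By (2), the row space of $W_1^T-W_1^0$ is then the column space of $X$. Any competing $X'$ has at most $n$ columns, so it must have the same column space.

Outside a null set, write
$$X=P(M)\tilde X,\qquad P(M)=\begin{pmatrix}I_n\\M\end{pmatrix}(I_n+M^\top M)^{-1/2},$$
where $I_n$ is the identity matrix and $\tilde X\in\mathbb R^{n\times n}$ is invertible. This is a smooth change of coordinates, and $P(M)$ has orthonormal columns. The row space above determines $M$ smoothly. For fixed $M$, the weights $(W_1^tP(M),W^t_{\ge2})$ follow (1) on $(\tilde X,Y)$, and the same reduction applies to the competitor. The reduced network has input dimension $n$, hidden widths above $n$, and at least $m_1n+m_L>n(n+1)$ parameters. The previous case and Fubini's theorem give both conclusions almost everywhere.

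Finally, (D3) excludes finitely many $\eta$ for each pair of schedules. There are countably many pairs, and finitely many of bounded length. ∎

In the rest of Appendix B, we assume the hypotheses of Proposition 3.

### B.1 Lower Bound of the Predimension

Let $\Bbbk=\mathbb C(\eta,\theta^0)$, and let $V$ be the $\mathbb Q$-span of all preactivations, modulo constants. For a subspace $S\subset V$, define
$$K_S=\Bbbk(\theta^T,S,e^S),\qquad \delta(S)=\operatorname{td}_{\Bbbk}K_S-\dim S,$$
where $e^S=\{e^g:g\in S\}$. The choice of additive constants does not affect $K_S$. All these fields lie in $F=\Bbbk(D,e^V)$. This field is algebraic over $\mathbb C(\xi,h)$, and $\operatorname{td}_{\Bbbk}F=N+\dim V$. In particular, $\delta(V)\le N$.

**Lemma 4.** We have $\delta(V)=N$, and $\delta(S)>N$ for every proper subspace $S\subset V$.

*Proof.* **Step 1: Reduction by symmetry.** For any two extensions $K,K'$ of $\Bbbk$ inside a common field,
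$$\operatorname{td}_{\Bbbk}KK'+\operatorname{td}_{\Bbbk}(K\cap K')\le\operatorname{td}_{\Bbbk}K+\operatorname{td}_{\Bbbk}K'. \tag{3}$$
Hence $\delta(S+S')+\delta(S\cap S')\le\delta(S)+\delta(S')$. The minimizers of $\delta$ are therefore closed under intersection, and there is a unique smallest minimizer.

Training commutes with permuting the neurons of a hidden layer, with negating the incoming and outgoing weights of a neuron, and with negating a sample. These substitutions preserve $\Bbbk$, $\Bbbk(\theta^T)$ and $V$. They preserve $\delta$, and so they preserve its smallest minimizer.

The sign changes act on $\operatorname{span}\{z^t_{\ell,i,j}:t\in\mathcal T_i\}$ by a different character for each $(\ell,i,j)$. An invariant subspace thus splits along these spans, and the permutations make its components independent of $j$. It is spanned by the functions
$$\sum_{t\in\mathcal T_i}q_tz^t_{\ell,i,j},\qquad q\in S_{\ell,i},\quad j\in[m_\ell],$$
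for some subspaces $S_{\ell,i}\subset\mathbb Q^{\mathcal T_i}$. It suffices to prove $\delta(V)\ge N$, and $\delta(S)>N$ for proper subspaces of this form. The smallest minimizer is then $V$, which gives the lemma.

**Step 2: A Jacobian bound.** The following derivations of $F$ vanish on $\Bbbk(e^S)$: the partial derivatives in $x_i$ and $y_i$, and
$$\partial_{u,\ell,i,j}=\sum_{t\in\mathcal T_i}u_t\big(1-(h^t_{\ell,i,j})^2\big)\frac{\partial}{\partial h^t_{\ell,i,j}},\qquad u\perp S_{\ell,i}.$$
This follows from $(1-h^2)\partial_he^z=e^z$. If $S_{\ell,i}=0$, each $\partial/\partial h^t_{\ell,i,j}$ also vanishes on $\Bbbk(e^S)$. We call all these the *admissible derivations* of sample $i$.

By Lemma 3, $\operatorname{td}_{\Bbbk}\Bbbk(e^S)=\dim S$, so $\delta(S)$ is the transcendence degree of $K_S$ over $\Bbbk(e^S)$. It is therefore at least the rank of any Jacobian whose rows are indexed by elements of $K_S$ and whose columns are admissible derivations. We use polynomial rows and set $\eta=0$, which cannot increase the rank.

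The first rows come from $(\theta^0-\theta^T)/\eta$:
$$G=\sum_i\sum_{t\in\mathcal T_i}\alpha_t\,r(h_i^t,y_i)\,\phi(x_i,h_i^t).$$
Write $G_\ell$ for the block belonging to $W_\ell$. Each sample may contribute further rows $\zeta_i$, according to its type.

- **Type 0:** All $S_{\ell,i}$ are zero. There are no further rows.
- **Type I:** The least $\ell$ with $S_{\ell,i}\ne0$ is at least 2. A nonzero $q\in S_{\ell,i}$ gives $\zeta_i=\sum_tq_tW_\ell^0h^t_{\ell-1,i}$.
- **Type II:** Some $q\in S_{1,i}$ has $\sum_tq_t=1$. It gives $\zeta_i=W_1^0x_i$.
- **Type III:** $S_{1,i}\ne0$, and all its vectors sum to zero. Choose a nonzero $q\in S_{1,i}$ and put $\tau_s=\sum_{t>s}q_t$. By (2), the vector $-\eta^{-1}\sum_tq_tz^t_{1,i}$ gives
$$\zeta_i=\sum_a v_{ia}\,(x_a^\top x_i),\qquad v_{ia}=\sum_{s\in\mathcal T_a}\tau_s\alpha_s\,r(h_a^s,y_a)\,\beta_1(h_a^s).$$
If $s_0\in\mathcal T_i$ is the first time with $q_{s_0}\ne0$, then $\tau_{s_0}=-q_{s_0}\ne0$.

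For $J\subset[n]$, delete the samples outside $J$ from all these sums, rows and columns. Let $\rho(J)$ be the rank of the resulting Jacobian. Then $\delta(S)\ge\rho([n])$.

**Step 3: Adding one sample.** We claim that if $i\notin J$ is not of type 0, then
$$\rho(J)\ge k\ \text{ and }\ k<p\quad\Longrightarrow\quad\rho(J\cup\{i\})\ge k+d+1. \tag{4}$$
Fix $k$ independent columns for $J$, and call them and the rows for $J$ *old*. We form the Jacobian for $J\cup\{i\}$ and then specialize the variables of sample $i$. In each case below, either $x_i=0$ or all $v_{ai}=0$. The old columns therefore keep their values on the old rows.

*Type I.* Set $x_i=0$. The old columns vanish on $\zeta_i$. For $q_t\ne0$, the derivatives in $h^t_{\ell-1,i}$ are admissible and give the block $q_tW_\ell^0$ on $\zeta_i$. Its rank is at least $d+1$, which proves (4).

For type III, let $J_i=\{a\in J:v_{ia}\ne0\}$.

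*Type II, or type III with $|J_i|\ge d$.* Set all $h_i^t$ equal to one indeterminate $h$, and set $y_i=W^0_{L+1}h_L$. All residuals of sample $i$ vanish. The $x_i$ columns then vanish on the old rows. On $\zeta_i$ they form $W_1^0$ or $\sum_{a\in J_i}v_{ia}x_a^\top$. Both matrices have rank $d$, the second by Lemma 2(b,c) and because the $v_{ia}$ are free of $X$.

On $G$, the $y_i$ column is a nonzero multiple of $\phi(x_i,h)$. Since $k<p$, Lemma 2(a,c) shows that it lies outside the span of the old columns on $G$. The total rank is at least $k+1+d$.

*Type III with $|J_i|<d$.* Specialize $x_i$ to a nonzero vector of real rational functions of the old inputs that is orthogonal to every $x_a$, $a\in J_i$. Then $x_i^\top x_i\ne0$. The vector $u=(1,\dots,1)$ is orthogonal to $S_{1,i}$. Set $h^t_{1,i}=\mathbf 1$ for $t\ne s_0$, and divide the column $\partial_{u,1,i,j}$ by $1-(h^{s_0}_{1,i,j})^2$. It becomes the column $\partial/\partial h^{s_0}_{1,i,j}$. Now set $h^{s_0}_{1,i}=\mathbf 1$ as well, so that $\beta_1(h_i^t)=0$ for all $t$.

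Let $\mathcal R=\operatorname{span}\{v_{ia}:a\in J_i\}$. By the choice of $x_i$, the old columns take values in $\mathcal R$ on $\zeta_i$. The $x_i$ columns vanish on the old rows, and they span $\mathcal R$ on $\zeta_i$ because the $x_a$, $a\in J_i$, are independent. We can thus use them to clear the old columns on $\zeta_i$. Finally, the $h^{s_0}_{1,i}$ columns form on $\zeta_i$ the invertible matrix
$$-2\tau_{s_0}\alpha_{s_0}(x_i^\top x_i)\,r(h_i^{s_0},y_i)\operatorname{diag}\big((W_2^0)^\top\beta_2(h_i^{s_0})\big).$$
The total rank is at least $k+m_1\ge k+d+1$. This proves (4).

If $S=V$, all samples have type II. Starting from $J=\emptyset$ and $k=0$, (4) gives $\delta(V)\ge N$.

**Step 4: One additional dimension.** Let $S\ne V$. By (4), it suffices to find a set $J$ that contains all samples of type 0 and has $\rho(J)\ge(d+1)|J|+1$.

Suppose there are $n_0\ge1$ samples of type 0, and let $J$ consist of them. Choose one visit of each. Pair the block $G_\ell$ with the derivatives in $h_{\ell-1}$ at these visits, or in the inputs if $\ell=1$. These derivatives annihilate $G_{\ell'}$ for $\ell'>\ell$, so the Jacobian is block triangular.

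For $\ell\le L$, the diagonal block has the form $(w_i)_{i\in J}\mapsto\sum_ig_iw_i^\top$. Here $g_i=\alpha_t r\beta_\ell$ at the chosen visit, or the sum of these vectors over all visits if $\ell=1$. By Lemma 2, its rank is $m_{\ell-1}\min\{m_\ell,n_0\}$. For $\ell=L+1$, one sample gives the invertible block $\alpha_t(r\,\mathrm{Id}+h_LW^0_{L+1})$. Hence
$$\rho(J)\ge\sum_{\ell=1}^{L+1}m_{\ell-1}\min\{m_\ell,n_0\}.$$
If all hidden widths are at most $n_0$, this sum is $p>(d+1)n_0$. If some hidden width $m_\ell$ exceeds $n_0$, the terms $\ell$ and $\ell+1$ contribute at least $dn_0+m_\ell>(d+1)n_0$.

Now suppose there is no sample of type 0. Choose $i$ and $\ell$ with $S_{\ell,i}\ne\mathbb Q^{\mathcal T_i}$, and let $J=\{i\}$. We need rank $d+2$.

For types I and III, Step 3 with no old samples gives rank at least $d+1$ on $\zeta_i$. At the same specialization, the $y_i$ column vanishes on $\zeta_i$ and is nonzero on $G_{L+1}$. This gives the additional dimension.

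For type II, $\zeta_i$ has rank $d$ and involves only $x_i$. Choose a nonzero $u\perp S_{\ell,i}$. It remains to show that $\partial_{y_i}G$ and $\partial_{u,\ell,i,1}G$ are independent. We have
$$\partial_{y_i}G_{\ell+1}=-\sum_t\alpha_t\beta_{\ell+1}(h_i^t)(h^t_{\ell,i})^\top .$$
This matrix is free of $y_i$, and its second column is nonzero. The coefficient of $y_i$ in $\partial_{u,\ell,i,1}G_{\ell+1}$ is
$$-\sum_t\alpha_tu_t\big(1-(h^t_{\ell,i,1})^2\big)\beta_{\ell+1}(h_i^t)\,e_1^\top .$$
This matrix is nonzero, and its second column is zero. The two derivatives are therefore independent. ∎

### B.2 Competing Runs Share Their Preactivations

**Lemma 5.** The Jacobian $\partial_D\Phi$ has rank $N$ almost everywhere. For any analytic competitor, $n'=n$ and $V'=V$. Moreover, the entries of $(\eta,\theta^0,D',h')$ are algebraically independent.

*Proof.* Let $F'=\Bbbk(D',e^{V'})$ and $N'=\operatorname{td}_{\Bbbk}\Bbbk(D')\le n'(d+1)$. The field $F'$ contains all primed iterates and preactivations. Counting generators and applying Lemma 1 give, respectively,
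$$\operatorname{td}_{\Bbbk}F'\le N'+\dim V',\qquad \operatorname{td}_{\Bbbk}FF'\ge N+\dim(V+V').$$
The final weights agree, so $K_{V\cap V'}\subset F\cap F'$. Inequality (3) now gives $\delta(V\cap V')\le N'$. By Lemma 4,
$$N'=N,\qquad n'=n,\qquad V\subset V'. \tag{5}$$

Suppose the generic rank of $\partial_D\Phi$ were below $N$. On a small ball, its kernel would contain an analytic vector field with one coordinate nowhere zero. Flow along this field until that coordinate of $D$ equals its value at the center of the ball. Near the center, this defines an analytic competitor with one constant entry. Then $N'<N$, contradicting (5).

For any competitor, the chain rule now shows that $\xi\mapsto(\eta,\theta^0,D'(\xi))$ is an analytic diffeomorphism on a smaller open set. We may exchange the two runs, so (5) gives $V'\subset V$. Lemma 3, applied to the primed run, gives the last claim. ∎

### B.3 Identification of the History

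*Proof of Proposition 3.* Fix an analytic competitor. By Lemma 5, each primed preactivation is a rational combination of unprimed ones plus a constant. In particular, all $h'$ lie in $\mathbb C(e^V)$.

**Step 1: Separating the first layer.** Let $E=\mathbb C(W^0_{\ge2},Y,e^V)$, and let $\mathbb K$ be the field of functions algebraic over $E(\eta)$. By Lemma 3, the entries of $X$ and $W_1^0$ are algebraically independent over $\mathbb K$. We show that $Y'$ has entries in $\mathbb K$.

The upper layers have at least $n$ parameters. For $L=1$, this is $m_1>n$. For $L\ge2$, we have $m_1m_2>m_1d$, so they have more than $p/2>n$ parameters.

The equality of the final upper weights is a polynomial system in $Y'$ over $E(\eta)$. Divide its Jacobian by $\eta$ and set $\eta=0$, treating the primed variables as indeterminates. Column $i$ becomes the upper-layer part of $\sum_t\alpha'_t\phi(x'_i,h_i'^{\,t})$. These columns are independent by Lemma 2(a,c). The primed variables are algebraically independent, so the Jacobian has rank $n$ at $Y'$. Hence $Y'$ is algebraic over $E(\eta)$.

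Consequently, in both runs, all $b$, $C$, upper weights and upper preactivations have entries in $\mathbb K$.

**Step 2: $X'=XQ$ for an invertible rational matrix $Q$.** We show that each $x'_i$ is a rational combination of the columns of $X$, by induction on the first time $t$ at which it is used.

By (2) and the induction hypothesis, $W_1'^{\,t}-W_1^0$ has entries in $\mathbb K[X]$. Thus the entries of $M=W_1'^{\,t}$ are algebraically independent over $\mathbb K(X)$. Each entry of $Mx_i'$ lies in $V$ up to a constant. By (2), it is affine in $M$ over $\mathbb K(X)$, and its linear part is a rational combination of the entries of $MX$.

Since $m_1>d$, the matrix $M$ has two coprime $d\times d$ minors. Cramer's rule for both shows that $x_i'$ is a polynomial in $M$. Since $M$ is injective, multiplication by $M$ raises the degree of a nonzero polynomial vector by one. Hence $x_i'$ is free of $M$. Comparing the coefficients of the first row of $M$ in the first entry of $Mx_i'$ gives $x_i'=Xq_i$ with $q_i\in\mathbb Q^n$. The matrix $Q=[q_1,\dots,q_n]$ is invertible because the entries of $X'$ are algebraically independent.

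**Step 3: Comparing degrees in $X$.** We now have
$$z'^{\,t}_{1,i}=W_1^0Xq_i+C'^{\,t}Q^\top X^\top Xq_i. \tag{6}$$
Regard all preactivations as polynomials in $(X,W_1^0)$ over $\mathbb K$. Those of layer 1 have no constant term, and the others lie in $\mathbb K$. It follows that primed first-layer preactivations are rational combinations of unprimed first-layer ones, with no added constant. Primed upper preactivations involve only unprimed upper ones and constants.

Let $\mathcal B$ be the $\mathbb C$-span of all $b^s_{a,j}$. By (2), the coefficients of the quadratic part of (6) in $X$ lie in $\eta\mathcal B$. For a constant vector $q\ne0$, the linear map sending a row vector $c$ to the coefficients of $cX^\top Xq$ is injective, and it has a left inverse with constant entries. Hence $C'^{\,t}$ has entries in $\eta\mathcal B$ for $t<T'$. This also holds for $t=T'$, because equality of the final weights gives $C'^{\,T'}Q^\top=C^T$. Taking differences in $t$ shows that
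$$b'^{\,t}_{i,j}\in\mathcal B\quad\text{for all } t,\ i\in I'_t,\ j. \tag{7}$$

We next check that $\eta$ may be set to zero in the primed run. By induction on $t$, the weights $W'^{\,t}_{\ge2}$ lie in $E(\eta)$, are regular at $\eta=0$, and take the value $W^0_{\ge2}$ there. Indeed, this hypothesis makes each coordinate of $\beta'^{\,t}_{1,i}$ regular and nonzero at $\eta=0$. By (7) and $b'=r'\beta_1'$, the residual $r_i'^{\,t}$ lies in $E(\eta)$ and is regular there. The update (1) completes the induction.

**Step 4: Matching a visit.** Fix a primed visit $(t,i)$, write $h'=h_i'^{\,t}$, and expand
$$b'^{\,t}_{i,j}=\sum_{s,a,j'}\kappa_{j;s,a,j'}\,b^s_{a,j'}.$$
The left side is nonzero. Choose a sample $a$ that has a nonzero coefficient for some $j$. Setting $\eta=0$ and differentiating in $y_a$ gives
$$\mu\,\beta_{1,j}(h')=\sum_{s,j'}\kappa_{j;s,a,j'}\,\beta_{1,j'}(h_a^s)\qquad\text{for all }j, \tag{8}$$
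where $\mu\in E$ does not depend on $j$. By Lemma 2(a), $\mu\ne0$.

Each $\beta_{1,j}$ is a nonzero linear form in column $j$ of $W_2^0$. By (8) for $j=1,2$, multiplying two coprime linear forms by $\mu$ gives linear forms. Hence $\mu$ is free of $W_2^0$. Comparing columns of $W_2^0$ and using Lemma 2(a), we find $\kappa_{j;s,a,j'}=0$ for $j'\ne j$. The coefficient of $(W_2^0)_{1j}$ in (8) then gives
$$\mu\,\beta_{2,1}(h')\big(1-(h'_{1,j})^2\big)=g_j,\qquad g_j:=\sum_s\kappa_{j;s,a,j}\,\beta_{2,1}(h_a^s)\big(1-(h^s_{1,a,j})^2\big). \tag{9}$$
In particular, every $g_j$ is nonzero.

By Lemma 3, we may identify $\mathbb C(e^V)$ with a field of meromorphic functions of independent complex variables $\omega^s_{\ell,a,j}$, one for each preactivation, through $e^{qz}\mapsto e^{q\omega}$. Then $h=\tanh\omega$. By Step 3, $h'_{1,j}=\tanh\lambda_j$ for a rational linear form $\lambda_j$ in the first-layer variables. For $k\ne j$, (9) yields
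$$\frac{\cosh^2\lambda_k}{\cosh^2\lambda_j}=\frac{g_j}{g_k}. \tag{10}$$

Suppose $\kappa_{j;s,a,j}\ne0$. The variable $\omega^s_{1,a,j}$ occurs in exactly one term of $g_j$ and does not occur in $g_k$. The right side of (10) therefore has a pole along the hyperplane $\omega^s_{1,a,j}=\sqrt{-1}\,\pi/2$. So $\cosh\lambda_j$ vanishes on this hyperplane, and $\lambda_j=\nu_j\omega^s_{1,a,j}$ for a nonzero rational $\nu_j$.

Thus $\lambda_j$ determines both $a$ and $s$, and the expansion of $b'^{\,t}_{i,j}$ has a single term. The same applies to $k$. Equation (10) now says that $\cosh^2\omega/\cosh^2(\nu_j\omega)$ is constant in $\omega$, so $\nu_j=\pm1$. Taking $j=1$, we have found $a$, $s\in\mathcal T_a$ and a constant $\kappa\ne0$ such that
$$z'^{\,t}_{1,i,1}=\pm z^s_{1,a,1},\qquad b'^{\,t}_{i,1}=\kappa\,b^s_{a,1}. \tag{11}$$

**Step 5: Inputs, batches and labels.** The terms of (11) that are linear in $W_1^0$ give $x_i'=\pm x_a$. Since $Q$ is invertible, it is a signed permutation. Replace the competitor by an equivalent one with $X'=X$. Then (11) holds with $a=i$ and the positive sign.

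Let $c^t$ and $c'^{\,t}$ be the first rows of $C^t$ and $C'^{\,t}$. The terms of (11) that are quadratic in $X$ give $c'^{\,t}=c^s$. The rows $c^0,\dots,c^T$ are distinct by Lemma 2(b). Hence $s=s(t)$ depends only on $t$, and $s(0)=0$. Put $s(T')=T$, so that $c'^{\,t}=c^{s(t)}$ for all $t\le T'$.

By (11), the nonzero increment
$$c'^{\,t+1}-c'^{\,t}=c^{s(t+1)}-c^{s(t)}$$
involves only the polynomials $b^{s(t)}_{i,1}$. By (2) and the linear independence of all the $b$, this forces $s(t+1)=s(t)+1$. Therefore $s(t)=t$ and $T'=T$. The supports of the increments give $I'_t=I_t$. Thus $\alpha'_t=\alpha_t$ and $b'^{\,t}_{i,1}=b^t_{i,1}$.

Finally, suppose $\theta'^{\,t}=\theta^t$, as holds at $t=0$. The inputs agree, so the two runs have the same predictions and the same $\beta^t_{1,i}$ on $I_t$. Equality of the $b$ gives equality of the residuals. Hence $y_i'=y_i$ for $i\in I_t$, and $\theta'^{\,t+1}=\theta^{t+1}$. Every sample is used, so induction gives $Y'=Y$. Together with Lemma 5, this proves the proposition. ∎

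## C Proofs of the Interpretations and Implications

*Proof of Proposition 1.* The analytic map $D\mapsto\Phi$ attains its maximal rank, which is at most $p$, on an open set of full measure. Apply the constant rank theorem there. ∎

*Proof of Proposition 2.* (1) Let $U$ be the span of the rows of $W_1^0$ and $W_1^T$. Let $O$ be the orthogonal map that is the identity on $U$ and minus the identity on $U^\perp$. Training on $(OX,Y)$ from $\theta^0$ gives the first layers $W_1^tO$ and the same upper layers. It therefore ends at $\theta^T$. For almost every $D$, the numbers $|y_i|$ are distinct and nonzero, so equivalence would require $OX=X$. This is impossible when $\operatorname{rank}X=\min\{n,d\}>2m_1\ge\dim U$.

(2) The determinant of the Jacobian of $\Phi$ in $\theta^0$ is analytic in $\xi$ and equals 1 at $\eta=0$, as in the nondegeneracy argument of Y. Wang (2026). Its zero set is null and definable. Apply (D3) and the implicit function theorem. ∎

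*Proof of Corollary 1.* Since $\partial_D\Phi$ is injective, there are a neighborhood of $D$ and a constant $C$ such that, on this neighborhood,
$$\|D'-D\|\le C\,\|\Phi(\eta,\theta^0;D',\mathcal I)-\theta^T\|.$$
The histories allowed in the corollary form a finite union of compact sets. Remove those equivalent to some $(D',\mathcal I)$ with $D'$ in this open neighborhood. The remainder is compact and, by Theorem 1, contains no history ending at $\theta^T$. Its final weights are therefore bounded away from $\theta^T$. Choose $\varepsilon_0$ below this distance. ∎
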